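# The Wasserstein Posterior in High and Infinite Dimensions: Sharp Rates and the Number of Subsets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wasserstein posterior (WASP) splits $n$ observations into $k$ subsets of size $m$ and takes the barycenter of the powered subset posteriors. For regular models of fixed dimension, Srivastava, Li and Dunson bounded its risk by $m^{-1}\log^2m$. We prove a bound of order $D/n+D^2/m^2$ plus approximation error, where $D$ is an effective dimension that may be as large as a small multiple of $m/\log^4n$. The likelihood must be smooth, but it need not be log-concave, and the data need not be identically distributed. Both terms of the bound are sharp. For Poisson or binary regression on $d$ covariates with a range-restricted Matérn prior of any smoothness $\beta>0$, the threshold beyond which the WASP loses the full data rate is exactly $k\asymp n^{\beta/(2\beta+d)}$.

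## 1 Introduction

Posterior simulation is most expensive when a large sample is combined with a large model. Divide-and-conquer methods reduce the cost by running one sampler on each of $k$ subsets and merging the output once. The WASP raises each subset likelihood to the power $k$ and merges the resulting posteriors through their Wasserstein barycenter (Srivastava et al., 2015). Its usefulness depends on how large $k$ can be before accuracy is lost.

The main theorem of Srivastava, Li and Dunson (2018) concerns independent, non-identically distributed (*inid*) data and a compact parameter space of fixed dimension. It states that
$$E\,W_2^2(\overline\Pi_n,\delta_{\theta_0})\le C\,(m^{-1}\log^2m)^{1/\alpha},\tag{1}$$
where $\alpha=1$ in regular models. The same bound holds for a single subset, so (1) shows no gain from merging. That paper leaves open the choice of $k$ and the treatment of high dimensions.

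Later work falls into three groups. The first keeps the dimension fixed. Li, Srivastava and Dunson (2017) approximate the posterior of a scalar functional to order $o_p(m^{-1/2})$, and to order $o_p(n^{-1/2})$ when the maximum likelihood estimator is unbiased. Shyamalkumar and Srivastava (2022) analyze a location-scatter version of the WASP.

The second group treats nonparametric priors. Szabó and van Zanten (2019) obtain optimal rates for the WASP in Gaussian white noise, and Guhaniyogi et al. (2022) treat varying coefficient regression with Gaussian errors. Beyond Gaussian likelihoods, Su (2020) averages subset draws for density estimation with $k\asymp\log n$. The closest result to ours is that of Shang and Cheng (2017), who use a different aggregation rule and an unrestricted Gaussian prior in exponential family regression. They require one covariate, smoothness above 2, and $k=o(n^a)$ for an exponent $a<1/4$.

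The third group averages point estimators. The rate $n^{-1}+m^{-2}$ in fixed dimension is due to Zhang, Duchi and Wainwright (2013), and Rosenblatt and Nadler (2016) study the bias behind its second term. For quantile regression on $D$ B-splines, Volgushev, Chao and Cheng (2019) allow $k$ up to $\min\{(n/D)^{1/2},n/D^2\}$, apart from logarithms, and also give necessary conditions.

This paper makes three contributions. First, for smooth likelihoods we replace (1) by a finite sample bound in which the dimension enters only through an effective dimension $D$. We also bound the distance to the full data posterior. Second, we find the leading bias of the subset posterior means. Third, we deduce matching upper and lower rates for Gaussian process regression with non-Gaussian responses and for regression with many predictors. For one covariate and smoothness above 2, the resulting exponent for $k$ exceeds $2/5$.

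## 2 Preliminaries

### 2.1 Wasserstein distance and barycenter

Let $Q$ be a probability measure on a covariate space $\mathcal X$. For $v:\mathcal X\to\mathbb R^p$, write $\|v\|_Q$ for the $L^2(Q)$ norm and $\|v\|_\infty=\sup_x|v(x)|$. For probability measures on $L^2(Q)$, $W_2^2$ is the least value of $E\|\theta-\theta'\|_Q^2$ over couplings.

A barycenter of $\Pi_1,\dots,\Pi_k$ minimizes $\nu\mapsto k^{-1}\sum_jW_2^2(\nu,\Pi_j)$. One is obtained as the law of the average under an optimal multimarginal coupling (Agueh and Carlier, 2011). Our results hold for any measurable choice.

### 2.2 Model and subset posteriors

The pairs $(X_{ji},Y_{ji})$, $j\le k$, $i\le m$, are independent, and $n=km\ge3$. Covariates may be fixed or random. Given $X_{ji}=x$, the response has density $p_{ji}\{\cdot\mid\theta_0(x)\}$, where $\theta_0:\mathcal X\to\mathbb R^p$. Put $\ell_{ji}(t)=\log p_{ji}(Y_{ji}\mid t)$.

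Let $\mathcal F$ be a finite-dimensional space of bounded measurable functions on which $\|\cdot\|_Q$ is a norm. It need not contain $\theta_0$. No bound below depends on $\dim\mathcal F$, which lets us pass to infinite dimensions in Section 4. For a compact convex $\mathcal T\subset\mathbb R^p$, the parameter space is
$$\Theta=\{\theta\in\mathcal F:\theta(x)\in\mathcal T\text{ for all }x\}.$$
The prior density on $\Theta$ is proportional to $\exp\{-\Lambda[\theta,\theta]/2+g(\theta)\}$, where $\Lambda$ is a positive semidefinite bilinear form. Define
$$V_j(\theta)=-\frac1m\sum_{i=1}^m\ell_{ji}\{\theta(X_{ji})\}+\frac{\Lambda[\theta,\theta]}{2n}.$$
The $j$th powered subset posterior $\Pi_j$ has density proportional to $e^{-nV_j+g}$ on $\Theta$. The full data posterior $\Pi^{\rm full}$ has $k^{-1}\sum_jV_j$ in place of $V_j$. The WASP $\overline\Pi_n$ is the barycenter of $\Pi_1,\dots,\Pi_k$.

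We give $\mathcal F$ the inner product $\langle\cdot,\cdot\rangle$ with norm
$$\|v\|^2=\|v\|_Q^2+\Lambda[v,v]/n.$$
Gradients, Hessians, covariances and operator norms on $\mathcal F$ refer to this inner product. Let $\Gamma$ be a standard Gaussian element of $(\mathcal F,\|\cdot\|)$.

## 3 Theoretical properties of the WASP

### 3.1 Assumptions

Fix $K\ge1$. Let $\mathcal T^+$ be the closed $1/K$-neighborhood of $\mathcal T$, and let $\mathcal V$ be the set of $v\in\mathcal F$ such that $\theta_0+v$ takes values in $\mathcal T^+$. Write $h^2(p_1,p_2)=\int(\sqrt{p_1}-\sqrt{p_2})^2$. We assume the following for all $j$ and $i$, and for some $D\ge1$.

**(B1)** (Bounded range) $\mathcal T$ lies in the ball of radius $K$ about $0$ and contains the ball of radius $1/K$ about every $\theta_0(x)$.

**(B2)** (Identifiability) For all $v\in\mathcal V$,
$$\frac1m\sum_{i=1}^mE\,h^2\big[p_{ji}\{\cdot\mid(\theta_0+v)(X_{ji})\},\,p_{ji}\{\cdot\mid\theta_0(X_{ji})\}\big]+\frac{\Lambda[v,v]}n\ge\frac{\|v\|^2}K.$$

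**(B3)** (Smoothness) $\ell_{ji}$ is three times continuously differentiable on $\mathcal T^+$. Its first three derivatives are bounded there in norm by a function $M_{ji}\ge1$ of $(X_{ji},Y_{ji})$ with $E(e^{M_{ji}/K}\mid X_{ji})\le2$.

**(B4)** (Effective dimension) $E\|\Gamma\|_\infty\le K(D\log n)^{1/2}$, and for all $v\in\mathcal F$,
$$\|v\|_\infty^2\le D\|v\|^2,\qquad \frac1m\sum_{i=1}^mE|v(X_{ji})|^2\le K\|v\|^2.$$

**(B5)** (Prior) $|g(\theta)-g(\theta')|\le KD\|\theta-\theta'\|$ on $\Theta$.

Conditions (B1) and (B2) correspond to the compactness and Hellinger conditions behind (1), with $\alpha=1$. In (B2) the prior may supply information in directions where the data do not. No concavity is assumed, so Student $t$ errors are allowed.

### 3.2 Convergence rates for inid data

Choose a nonrandom approximation $\theta_*\in\mathcal F$ of $\theta_0$, and set
$$H_j=E\nabla^2V_j(\theta_*),\quad \overline H=\frac1k\sum_jH_j,\quad\Delta=\max_j\|H_j-\overline H\|,\quad\tau=\max_j\|E\nabla V_j(\theta_*)\|.$$
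The imbalance $\Delta$ vanishes when the subsets have the same distribution. The approximation error $\tau$ vanishes when $\theta_*=\theta_0$ and $\Lambda=0$.

**Theorem 1.** *There are positive constants $\eta,C_0,C$, depending only on $K$ and $p$, with the following property. If (B1)–(B5) hold, $\|\theta_*-\theta_0\|_\infty\le\eta$ and $m\ge C_0D\log^4n$, then*
$$E\,W_2^2(\overline\Pi_n,\delta_{\theta_0})\le C\Big(\frac Dn+\frac{D^2}{m^2}+\tau^2+\|\theta_*-\theta_0\|_Q^2\Big),\tag{2}$$
$$E\,W_2^2(\overline\Pi_n,\Pi^{\rm full})\le C\Big(\Delta^2\frac Dn+\frac{D^2}{m^2}+\tau^2\Big).\tag{3}$$

The parametric setting of (1) is the case in which $\mathcal X$ is a single point, $D=1$, $\Lambda=0$ and $\theta_*=\theta_0$. There (2) reads $C(n^{-1}+m^{-2})$. Inequality (3) extends the comparison that Srivastava, Li and Dunson proved for linear models.

The main difficulty is that the subset error has order $(D/m)^{1/2}$, whereas a neighborhood in $\|\cdot\|$ is guaranteed to be uniformly small only if its radius is $o(D^{-1/2})$. Localizing the posterior before expanding the likelihood would thus require $m\gg D^2$. We instead localize an explicit Gaussian approximation. We show that $V_j$ lies quadratically above its tangent plane at every typical point of that Gaussian, throughout $\Theta$. A transport inequality then needs the Taylor remainder only under the Gaussian law.

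### 3.3 Bias of the subset posteriors

Let $\mu_j$ be the mean of $\Pi_j$, and put
$$z_j=-H_j^{-1}\{\nabla V_j(\theta_*)-E\nabla V_j(\theta_*)\}.$$
For $\phi\in\mathcal F$ define
$$b_j(\phi)=\frac1m\sum_{i=1}^mE\Big\{\ell_{ji}''(\theta_*)[z_j,\phi]+\tfrac12\ell_{ji}'''(\theta_*)[z_j,z_j,\phi]\Big\},$$
where $\theta_*$, $z_j$ and $\phi$ are evaluated at $X_{ji}$. This is the analogue of the bias formula of Cox and Snell (1968).

**Theorem 2.** *Assume the conditions of Theorem 1, that $\tau\le1$, and that (B3) also holds for fourth derivatives. Let $\|\phi\|_\infty\le1$ and $|\langle H_j\phi,v\rangle|\le K\|v\|_Q$ for all $v\in\mathcal F$. Then*
$$\big|\langle H_j\phi,E\mu_j-\theta_*\rangle-b_j(\phi)\big|\le C\{\tau+D/n+(D/m)^{3/2}\}.$$

In the examples below $b_j(\phi)$ has exact order $D/m$, and averaging does not reduce it.

## 4 Examples with sharp rates

Take $p=1$ and $\mathcal T=[-R,R]$. The responses follow a fixed family $p(\cdot\mid t)$ that satisfies (B3) and $h\{p(\cdot\mid t),p(\cdot\mid t')\}\ge|t-t'|/K$ on $\mathcal T^+$. The logistic, Poisson and Student $t$ location families qualify.

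**Model G (Gaussian process prior).** Fix $d\ge1$ and $\beta>0$. Let $Q$ be uniform on the $d$-dimensional torus, with real trigonometric basis $(e_l)_{l\in\mathbb Z^d}$. The prior is the periodic Matérn process
$$\sum_l\lambda_l^{-1/2}Z_le_l,\qquad\lambda_l=(1+|l|^2)^{\beta+d/2},\qquad Z_l\ \text{iid}\ N(0,1),$$
conditioned to take values in $\mathcal T$. The data are iid, with covariate density bounded away from zero and infinity. The function $\theta_0$ is continuous, lies in the $L^2$ Sobolev space of order $\beta$, and has $\|\theta_0\|_\infty<R$. Let $\epsilon_n=n^{-\beta/(2\beta+d)}$, the usual minimax rate.

**Model L (many predictors).** The covariates are fixed vectors in $\mathbb R^d$, where $d$ may grow with $n$. They form $\mathcal X$, and $Q$ is their empirical distribution. The space $\mathcal F$ consists of the linear functions and contains $\theta_0$, with $\|\theta_0\|_\infty\le R-1/K$. The full and subset second moment matrices satisfy $\Sigma/K\preceq\Sigma_j\preceq K\Sigma$, and $x^T\Sigma^{-1}x\le Kd$ on $\mathcal X$. Also $\Lambda=0$, $g$ is $Kd$-Lipschitz, and $\Delta\to0$. Let $\epsilon_n=(d/n)^{1/2}$.

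**Theorem 3.** *In either model, let $n\to\infty$ with $k\epsilon_n^2\log^4n\to0$.*

*(a) We have*
$$E\,W_2^2(\overline\Pi_n,\delta_{\theta_0})\le C(\epsilon_n^2+k^2\epsilon_n^4),\qquad E\,W_2^2(\overline\Pi_n,\Pi^{\rm full})\le Ck^2\epsilon_n^4+o(\epsilon_n^2).$$

*(b) In Model G, suppose that $p(y\mid t)=e^{yt-\psi(t)}$ is a natural exponential family and that $\psi'''\circ\theta_0$ is not identically zero. In Model L, suppose that the responses are Poisson with log link and that there is an intercept. Then, for some $c>0$ and all large $n$,*
$$E\,W_2^2(\overline\Pi_n,\delta_{\theta_0})\ge c(\epsilon_n^2+k^2\epsilon_n^4),\qquad E\,W_2^2(\overline\Pi_n,\Pi^{\rm full})\ge ck^2\epsilon_n^4-o(\epsilon_n^2).$$
*Hence the risk is $O(\epsilon_n^2)$ if and only if $k=O(1/\epsilon_n)$, and $E\,W_2^2(\overline\Pi_n,\Pi^{\rm full})=o(\epsilon_n^2)$ if and only if $k=o(1/\epsilon_n)$.*

In Model G, part (b) applies to every admissible $\theta_0$ in Poisson regression and to every admissible $\theta_0\not\equiv0$ in logistic regression. The threshold is therefore not a worst-case artifact.

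## 5 Discussion

In the nonlinear models of Theorem 3(b), splitting the data changes the error from $\epsilon_n$ to $\epsilon_n+k\epsilon_n^2$. Each subset should thus contain at least a multiple of $\sqrt{nD}$ observations.

Our conclusions rely on (B3), which (1) does not require, and we do not improve (1) for non-regular models. We keep a bounded parameter range, match the prior to the smoothness of $\theta_0$, and ignore Monte Carlo error. The lower bounds are proved only for $k=o(\epsilon_n^{-2}/\log^4n)$. Adaptive priors and smaller subsets remain open.

## Appendix A. Proofs of Theorems

Lemmas 1–7 are proved in Appendix B. Throughout, $\rho=\tau+D/m$.

### A.1 Proof of Theorem 1

The assumptions also hold for the full data regarded as one subset. Its version of $z_j$ is $z^{\rm full}=k^{-1}\sum_j\overline H^{-1}H_jz_j$. Lemma 6 gives
$$\begin{aligned}E\,W_2^2\{\Pi_j,N(\theta_*+z_j,H_j^{-1}/n)\}&\le C\rho^2,\\E\,W_2^2\{\Pi^{\rm full},N(\theta_*+z^{\rm full},\overline H^{-1}/n)\}&\le C(\tau+D/n)^2.\end{aligned}\tag{4}$$
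We use no other property of the posteriors.

By (B4), a centered random element $v$ with covariance at most $sI$ satisfies
$$E\|v\|_Q^2\le pDs.\tag{5}$$
The $z_j$ are independent and centered, with covariance at most $(C/m)I$ by Lemma 2. Their average $\bar z$ therefore has $E\|\bar z\|_Q^2\le CD/n$. By (4) and (5),
$$E\,W_2^2(\Pi_j,\delta_{\theta_*+z_j})\le C(\rho^2+D/n).$$
Lemma 7 gives a bound of the same order for $E\,W_2^2(\overline\Pi_n,\delta_{\theta_*+\bar z})$. The triangle inequality proves (2).

For (3), Lemma 1 and the formula $H^{-1/2}=\pi^{-1}\int_0^\infty(H+sI)^{-1}s^{-1/2}ds$ give $\|H_j^{-1/2}-\overline H^{-1/2}\|\le C\Delta$. Coupling through a common $\Gamma$ and using (5),
$$W_2^2\{N(0,H_j^{-1}/n),N(0,\overline H^{-1}/n)\}\le C\Delta^2D/n.$$
Lemma 7 and (4) now yield
$$E\,W_2^2\{\overline\Pi_n,N(\theta_*+\bar z,\overline H^{-1}/n)\}\le C(\rho^2+\Delta^2D/n).$$
Finally, $\bar z-z^{\rm full}=k^{-1}\sum_j\overline H^{-1}(\overline H-H_j)z_j$ has covariance at most $(C\Delta^2/n)I$. Apply (5) and the second line of (4). $\Box$

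### A.2 Proof of Theorem 2

We drop $j$ and use the notation of Appendix B. Lemma 1 and the assumption on $\phi$ give $\|\phi\|\le C$.

Given the data, couple $\theta\sim\Pi$ with $\theta_*+f\sim G$ optimally for $\widetilde W_2$, and write $\theta=\theta_*+f+u$. Then $\gamma=f-z$ is independent of the data, and $E(1_A\|u\|^2)\le C\rho^2$ by Lemma 6.

Put $T[v,v']=\nabla^3V(\theta_*)[v,v',\phi]$, so that $|T[v,v']|\le m^{-1}\sum_iM_i|v_i||v_i'|$. Taylor's theorem gives
$$\begin{aligned}\langle\nabla V(\theta),\phi\rangle={}&\langle E\nabla V(\theta_*),\phi\rangle+\langle H\phi,\theta-\theta_*-z\rangle+\langle U\phi,f+u\rangle\\&+\tfrac12T[f+u,f+u]+O\Big(\frac1m\sum_iM_i|f_i+u_i|^3\Big).\end{aligned}$$
Multiply by $1_A$ and take expectations. By (13), the left side is $O(\rho^2+D/n)$. The first term on the right is $O(\tau)$. Lemma 2, the Cauchy–Schwarz inequality and the bound $\sigma^2\le C$ on $A$ give
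$$E\,1_A\{|\langle U\phi,u\rangle|+|T[f,u]|+|T[u,u]|\}\le C\{\rho(D/m)^{1/2}+\rho^2\}.$$
Since $|f_i+u_i|\le2K$, we have $|f_i+u_i|^3\le8|f_i|^3+8K|u_i|^2$. The remainder therefore contributes $O\{(D/m)^{3/2}+\rho^2\}$. Thus
$$E\,1_A\big\{\langle H\phi,\theta-\theta_*-z\rangle+\langle Uf,\phi\rangle+\tfrac12T[f,f]\big\}=O\{\tau+D/n+(D/m)^{3/2}\}.$$

Each term in braces has a bounded second moment, by Lemma 2 and the bound $|\langle H\phi,v\rangle|\le K\|v\|_Q$. Removing $1_A$ therefore costs $O(n^{-2})$. By independence of $\gamma$,
$$E\langle Uf,\phi\rangle=E\langle Uz,\phi\rangle,\qquad ET[f,f]=ET[z,z]+O(D/n).$$
As $Ez=0$, we have $b(\phi)=-E\langle Uz,\phi\rangle-\frac12ET[z,z]$, and the result follows. $\Box$

### A.3 Proof of Theorem 3

Constants may now depend on the fixed features of the model, and we enlarge $K$ when needed.

**Part (a), Model L.** Take $D=Kd$ and $\theta_*=\theta_0$, so that $\tau=0$. The variable $\|\Gamma\|_\infty$ is the largest absolute value of at most $n$ Gaussians with variance at most $D$. This gives the first part of (B4). The other conditions are immediate, and Theorem 1 applies.

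**Part (a), Model G.** Let $J=\lceil n^{1/(2\beta+d)}\rceil$. First truncate the series to $|l|_\infty\le L$, where $L\ge2J$, before conditioning. Then $\Lambda$ is diagonal with entries $\lambda_l$, $g=0$, and $\Gamma=\sum_l(1+\lambda_l/n)^{-1/2}Z_le_l$. With $s=\min(\beta,1)$, comparison of sums with integrals gives, uniformly in $L$,
$$E\,\Gamma(x)^2\le CJ^d,\qquad E|\Gamma(x)-\Gamma(x')|^2\le C\sum_l\frac{(|l||x-x'|)^s}{1+\lambda_l/n}\le CJ^{d+s}|x-x'|^s.$$
Since $\sup_{\|v\|\le1}v(x)^2=E\,\Gamma(x)^2$, these bounds and Dudley's inequality give (B4) with $D=CJ^d\asymp n\epsilon_n^2$. The other conditions follow from the description of the model, and $\Delta=0$.

Let $\theta_*$ be the tensor de la Vallée Poussin mean of $\theta_0$. Its Fourier multipliers lie in $[0,1]$, equal one for $|l|_\infty\le J$, and vanish for $|l|_\infty>2J$. Continuity of $\theta_0$ gives $\|\theta_*-\theta_0\|_\infty\to0$. Dominated convergence in the Sobolev series gives
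$$\|\theta_*-\theta_0\|_Q^2=o(J^{-2\beta}),\qquad\Lambda[\theta_*,\theta_*]=o(J^d).$$
The score is centered at $\theta_0$ by Lemma 1, so
$$\tau\le C\|\theta_*-\theta_0\|_Q+(\Lambda[\theta_*,\theta_*]/n)^{1/2}=o(\epsilon_n).$$

Now let $L\to\infty$ with $n$ fixed. The unconditioned process is continuous, so its series converges uniformly almost surely by the Itô–Nisio theorem. The distribution function of its supremum norm is positive and log-concave on $(0,\infty)$, hence continuous at $R$. By dominated convergence, the truncated posteriors converge weakly to the untruncated ones. They all live on one bounded subset of $L^2(Q)$, so the expected squared $W_2$ distances tend to zero.

Choose $L=L(n)$ to make these expectations at most $n^{-2}$. Then (4), and hence (2) and (3), hold for the untruncated posteriors. This proves (a). The expected posterior means change by at most $1/n$, which is negligible below.

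**Part (b).** By Lemma 7, the WASP has mean $\bar\mu=k^{-1}\sum_j\mu_j$. We first show that it suffices to prove
$$E\|z_j\|_Q^2\ge cD/m,\qquad\|E\bar\mu-\theta_*\|_Q\ge cD/m-o(\epsilon_n).\tag{6}$$
By (4), $E\|\mu_j-\theta_*-z_j\|_Q^2\le C\rho^2=o(D/m)$. The first part of (6) and independence then give $E\|\bar\mu-E\bar\mu\|_Q^2\ge cD/n$. Also by (4), the expected mean of $\Pi^{\rm full}$ is within $o(\epsilon_n)$ of $\theta_*$, as is $\theta_0$. Since $W_2$ dominates the distance between means and $D/m\asymp k\epsilon_n^2$, both lower bounds follow.

*Proof of (6) in Model L.* Here $z_j$ has covariance $H_j^{-1}/m$, which gives the first part. Take $\phi\equiv1$. The derivatives $\ell''(t)=\ell'''(t)=-e^t$ are nonrandom, so
$$b_j(\phi)=-\tfrac12E\langle H_jz_j,z_j\rangle=-d/(2m).$$
By (4), $\|E\mu_j-\theta_0\|\le Cd/m$. Theorem 2 and $\Delta\to0$ therefore give
$$\langle\overline H\phi,E\bar\mu-\theta_0\rangle=-\{1+o(1)\}d/(2m)+O(d/n),$$
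which implies the second part.

*Proof of (6) in Model G.* All subsets have the same law, so we drop $j$. For $|l|_\infty\le J$ we have $\lambda_l\le Cn$. Hence every trigonometric polynomial $v$ with these frequencies satisfies
$$|\langle Hv,v'\rangle|\le C\|v\|_Q\|v'\|_Q\qquad(v'\in\mathcal F).\tag{7}$$
Let $w_x$ be as in the proof of Lemma 2, and take $v=\sum_{|l|_\infty\le J}e_l(x)e_l$. Then $\langle Hv,w_x\rangle=v(x)=\|v\|_Q^2\asymp D$, so (7) gives $\|w_x\|_Q^2\ge cD$.

Since $\xi_i(x)=[Y_i-\psi'\{\theta_*(X_i)\}]w_x(X_i)$, it follows that $\operatorname{var}\xi_i(x)\ge cD$. This proves the first part of (6). By the proof of Lemma 2, and by conditioning on the first observation for the lower bound, it also gives
$$cD/m\le S(x):=E\{z(X_1)^2\mid X_1=x\}\le CD/m.$$

With all functions evaluated at $X_1$,
$$b(\phi)=-E\{\psi''(\theta_*)\phi z\}-\tfrac12E\{\psi'''(\theta_*)\phi S\}.$$
The first term is $o(D/m)$. Indeed, only the first observation contributes to $E\{z(X_1)\mid X_1\}$, and its contribution is $O(\|\theta_*-\theta_0\|_\infty D/m)$.

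Put $a=\psi'''\circ\theta_0$. Fix a trigonometric polynomial $\phi$ within a small uniform distance $\delta$ of $-a/(2\|a\|_\infty)$. The second term is then at least $\{c-C\delta-o(1)\}D/m$, where $c>0$ and $C$ do not depend on $\delta$. So $b(\phi)\ge c'D/m$ for small $\delta$ and large $n$. By (7), Theorem 2 applies to $\phi$ and gives the second part of (6). $\Box$

## Appendix B. Technical Lemmas

In Lemmas 1–6 we assume the conditions of Theorem 1, fix a subset and drop $j$. We write $v_i=v(X_i)$ for functions $v$, and $t_i=\theta_0(X_i)$. The constants $c,C$ depend only on $K$ and $p$. We first choose $\eta\le1/(4K)$ small and then $C_0\ge1$ large. The constants in Lemmas 1–3 do not depend on these choices. Define
$$F_i(v)=\ell_i(t_i)+\ell_i'(t_i)[v_i]-\ell_i(t_i+v_i)\qquad(v\in\mathcal V).$$

**Lemma 1.** *We have $E\{\ell_i'(t_i)\mid X_i\}=0$, $cI\preceq H\preceq CI$, and*
$$\frac1m\sum_iEF_i(v)+\frac{\Lambda[v,v]}{2n}\ge\frac{\|v\|^2}{2K}\qquad(v\in\mathcal V).\tag{8}$$

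**Proof.** The function $t\mapsto E\{\ell_i(t)-\ell_i(t_i)\mid X_i\}$ has an interior maximum at $t_i$, so the score is centered. Hence $E\{F_i(v)\mid X_i\}$ is a Kullback–Leibler divergence, which dominates $h^2$. Now (B2) gives (8).

Replace $v$ by $sv$ in (8) and let $s\to0$. This shows that $H\succeq I/K$ if the derivatives $\ell_i''$ are evaluated at $t_i$. Evaluating them at $\theta_*(X_i)$ changes the operator by at most $C\eta$, by (B3) and (B4). The same conditions give the upper bound. $\Box$

Define $\xi_i\in\mathcal F$ and operators $U_i$ by
$$\langle\xi_i,v\rangle=\ell_i'\{\theta_*(X_i)\}[(H^{-1}v)_i],\qquad\langle U_iv,v'\rangle=-\ell_i''\{\theta_*(X_i)\}[v_i,v_i'].$$
A tilde on $\xi_i$ or $U_i$ denotes centering. Then
$$z=\frac1m\sum_i\tilde\xi_i,\qquad U:=\nabla^2V(\theta_*)-H=\frac1m\sum_i\tilde U_i.$$
Let $\gamma\sim N(0,H^{-1}/n)$ be independent of the data, and put $f=z+\gamma$. Let $G$ be the law of $\theta_*+f$ given the data.

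**Lemma 2.** *The covariance of $z$ is at most $(C/m)I$. For fixed $x$, and also for $x=X_i$,*
$$E|z(x)|^8\le C(D/m)^4,\qquad E|\gamma(x)|^8\le C(D/n)^4.$$
*Moreover $E\|Uv\|^2\le C(D/m)\|v\|^2$ for fixed $v$, and $E\|Uf\|^2\le CD^2/m^2$.*

**Proof.** The covariance bound and the bound on $\gamma$ follow from (B3), (B4) and Lemma 1.

For the bound on $z(x)$, treat each coordinate of the evaluation at $x$ separately. Define $w_x$ by $\langle Hw_x,v\rangle=v(x)$ for all $v$. Then
$$\|w_x\|^2\le CD,\qquad\|w_x\|_\infty\le CD,\qquad\xi_l(x)=\ell_l'\{\theta_*(X_l)\}[w_x(X_l)].$$
Hence $\sum_lE|\tilde\xi_l(x)|^2\le CmD$ and $\sum_lE|\tilde\xi_l(x)|^8\le CmD^7$. Rosenthal's inequality and $D\le m$ give the claim for fixed $x$. For $x=X_i$, apply the same argument conditionally to the sum over $l\ne i$, and use $\|\tilde\xi_i\|_\infty\le CM_iD$ for the remaining term.

Next, $\|U_iv\|\le M_iD^{1/2}|v_i|$, so for fixed $v$,
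$$E\|\tilde U_iv\|^2\le CD\,E|v_i|^2.$$
This gives the bound on $Uv$, and also $E\|U\gamma\|^2\le CD^2/(mn)$.

It remains to treat $m^2Uz=\sum_{i,l}\tilde U_i\tilde\xi_l$. Off-diagonal terms belonging to different unordered pairs are orthogonal, so
$$E\Big\|\sum_{i\ne l}\tilde U_i\tilde\xi_l\Big\|^2\le CD\sum_{i\ne l}E|\tilde\xi_l(X_i)|^2\le Cm^2D^2.$$
The diagonal terms are independent with norms at most $CM_i^2D^{3/2}$. Their sum thus has variance at most $CmD^3\le Cm^2D^2$. Its mean is $\sum_iE(U_i\tilde\xi_i)$, and
$$\Big|\sum_iE\langle U_i\tilde\xi_i,v\rangle\Big|\le CD\sum_iE(M_i^2|v_i|)\le CmD\|v\|.$$
Together these give $E\|Uz\|^2\le CD^2/m^2$. $\Box$

Let $q=\lceil5\log n\rceil$, and write $|\cdot|_q$ for the $L^q$ norm of a random variable. Put
$$\kappa=\Big(\frac{D\log^4n}m\Big)^{1/2}\le C_0^{-1/2},\qquad M_*=\max_iM_i,\qquad\sigma^2=\sup_{\|v\|\le1}\frac1m\sum_iM_i|v_i|^2.$$
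By (B3), $|M_*|_q\le C\log n$. The next proof follows the chaining argument of Rudelson and Vershynin (2008).

**Lemma 3.** *We have $|\sigma^2|_q\le C$. For $r>0$, the variable*
$$Z(r)=\sup_{v\in\mathcal V,\ \|v\|\le r}\Big|\frac1m\sum_i\{F_i(v)-EF_i(v)\}\Big|$$
*satisfies $|Z(r)|_q\le C\kappa r^2$.*

**Proof.** Given the data, let $N(s)$ be the $s$-covering number of the unit ball of $\mathcal F$ in the seminorm $\|v\|_X=\max_i|v_i|$. The dual Sudakov inequality (Ledoux and Talagrand, 1991, Section 3.3) states that $s\{\log N(s)\}^{1/2}\le CE_\Gamma\|\Gamma\|_X$. By (B4), the right side is at most $C(D\log n)^{1/2}$.

The seminorm factors through a space of dimension at most $mp$, so also $\log N(s)\le mp\log(1+2D^{1/2}/s)$. Using this bound for $s\le(D/m)^{1/2}$ and the previous one for larger $s$ gives
$$\int_0^{\sqrt D}\{\log N(s)\}^{1/2}ds\le CD^{1/2}\log^{3/2}n.$$

We have $F_i(0)=0$ and
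$$|F_i(v)-F_i(v')|\le M_i(|v_i|+|v_i'|)|v_i-v_i'|.\tag{9}$$
Symmetrize with random signs. Given the data, the resulting process has sub-Gaussian increments on $\{\|v\|\le r\}$ for the metric $2r\sigma(M_*/m)^{1/2}\|v-v'\|_X$. Dudley's inequality bounds the $L^q$ norm of its supremum by a constant times the sum of the entropy integral and $q^{1/2}$ times the diameter (Vershynin, 2018, Theorem 8.1.6). Therefore
$$|Z(r)|_q\le Cr^2\Big(\frac{D\log^3n}m\Big)^{1/2}|M_*|_q^{1/2}|\sigma^2|_q^{1/2}\le C\kappa r^2|\sigma^2|_q^{1/2}.$$

The functions $v\mapsto M_i|v_i|^2$ satisfy (9) on all of $\mathcal F$. The same argument applied to them gives $|\sigma^2|_q\le C+C\kappa|\sigma^2|_q^{1/2}$. This norm is finite because $\sigma^2\le DM_*$, so it is at most $C$. Both claims follow. $\Box$

Let $\mathcal S=\{y\in\mathcal F:\|y-\theta_*\|_\infty\le2\eta\}\subset\Theta$, and define
$$\mathcal B(\theta,y)=V(\theta)-V(y)-\langle\nabla V(y),\theta-y\rangle.$$

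**Lemma 4.** *We have $P(\|\gamma\|_\infty>\eta/2)\le n^{-5}$. There is an event $A$, determined by the data, with $P(A^c)\le Cn^{-4}$, on which $\sigma^2\le C$, $\|z\|_\infty\le\eta/2$, and*
$$\mathcal B(\theta,y)\ge\frac{\|\theta-y\|^2}{4K}-\frac1{n^2}\qquad(\theta\in\Theta,\ y\in\mathcal S).\tag{10}$$

**Proof.** By Markov's inequality, a variable exceeds $e$ times its $L^q$ norm with probability at most $n^{-5}$.

Gaussian concentration and (B4) give $\big|\|\Gamma\|_\infty\big|_q\le C(D\log n)^{1/2}$. Moments of a norm of a centered Gaussian increase with its covariance, so $\big|\|\gamma\|_\infty\big|_q\le C\kappa$. Symmetrize $z$ with standard Gaussian multipliers. Given the data, the symmetrized sum has covariance
$$m^{-2}\sum_i\xi_i\otimes\xi_i\preceq(CM_*\sigma^2/m)I.$$
Thus $\big|\|z\|_\infty\big|_q\le C\kappa$ as well.

Let $A$ be the event on which $\|z\|_\infty\le C\kappa$, $\sigma^2\le C$, $M_*\le C\log n$, and $Z(r)\le C\kappa r^2$ for every $r=2^l/n\le2n$, $l\ge0$. A union bound gives $P(A^c)\le Cn^{-4}$. On $A$,
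$$\Big|\frac1m\sum_i\{F_i(v)-EF_i(v)\}\Big|\le C\kappa(\|v\|^2+n^{-2})\qquad(v\in\mathcal V).\tag{11}$$
For $\|v\|\le n$ this follows from the bounds on $Z(r)$. For $\|v\|>n$, the left side is at most $C\log n\le C\kappa n^2$, because $|F_i|\le CM_i$.

Take $\theta\in\Theta$ and $y\in\mathcal S$. Then $\|y-\theta_0\|_\infty\le3\eta$, so $v=\theta-y\in\mathcal V$. Also
$$\mathcal B(\theta,y)=-\frac1m\sum_i\int_0^1(1-s)\,\ell_i''(y_i+sv_i)[v_i,v_i]\,ds+\frac{\Lambda[v,v]}{2n}.$$
Replacing $y_i$ by $t_i$ turns the first term into $m^{-1}\sum_iF_i(v)$, with error at most $\frac32\eta\sigma^2\|v\|^2$. By (8) and (11),
$$\mathcal B(\theta,y)\ge\{1/(2K)-C\eta-C\kappa\}\|v\|^2-C\kappa n^{-2}.$$
Choosing $\eta$ small and then $C_0$ large proves all the claims. $\Box$

The next lemma is a form of the transport argument of Otto and Villani (2000) and Cordero-Erausquin (2002). Huggins et al. (2018) use related inequalities to assess posterior approximations. We include a shift $a$, which replaces an integration by parts at the boundary of $\Theta$.

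**Lemma 5.** *Let $\pi$ be a positive continuous probability density on $\Theta$, and let $\nu$ be a Lipschitz probability density on $\mathcal F$ supported in $\mathcal S$. Let $(y,\theta)$ be their optimal coupling for the cost $\|\cdot\|^2$, with $y\sim\nu$, and put $u=\theta-y$. If $\mathcal S+a\subset\Theta$ and $0\le t\le1$, then*
$$E\big[\log\pi\{\theta+t(a-u)\}-\log\pi(\theta)\big]\le-t\,E\langle\nabla\log\nu(y),u\rangle.$$

**Proof.** Write $\operatorname{Ent}\nu=\int\nu\log\nu$. We use three results of Brenier and McCann (Villani, 2003, Theorems 2.12, 4.8 and 5.15):

- $\theta=\nabla\varphi(y)$ for a convex $\varphi$, which can be taken globally Lipschitz because $\Theta$ is compact.
- $\nu(y)=\pi(\theta)\det\nabla^2\varphi(y)$ almost surely, where $\nabla^2\varphi$ is the Alexandrov Hessian.
- $\operatorname{Ent}$ is convex in $t$ along the laws of $(1-t)\theta+ty$.

We have $\log\det B\le\operatorname{tr}(B-I)$ for positive definite $B$, and the Alexandrov Laplacian of $\varphi$ is at most its distributional Laplacian. Integration by parts therefore gives
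$$\operatorname{Ent}\nu-\operatorname{Ent}\pi=E\log\det\nabla^2\varphi(y)\le-E\langle\nabla\log\nu(y),u\rangle.$$
The variable $\theta_t=(1-t)\theta+t(y+a)$ lies in $\Theta$. Nonnegativity of relative entropy, translation invariance and convexity of $\operatorname{Ent}$ give
$$E\log\pi(\theta_t)\le\operatorname{Ent}(\text{law of }\theta_t)\le\operatorname{Ent}\pi+t(\operatorname{Ent}\nu-\operatorname{Ent}\pi).$$
Combine the two displays. $\Box$

Let $\widetilde W_2\ge W_2$ be the Wasserstein distance for the norm $\|\cdot\|$.

**Lemma 6.** *The subset posterior $\Pi$ satisfies*
$$E\{1_A\widetilde W_2^2(\Pi,G)\}\le C\rho^2,\qquad E\,W_2^2(\Pi,G)\le C\rho^2.\tag{12}$$
*For $\phi\in\mathcal F$ with $\|\phi\|_\infty\le1$,*
$$E\Big\{1_A\Big|\int\langle\nabla V,\phi\rangle\,d\Pi\Big|\Big\}\le C(\rho^2+\|\phi\|D/n).\tag{13}$$

**Proof.** *Step 1: truncating the Gaussian.* Work on $A$. Define
$$\chi(y)=\min\{1,(2-\|y-\theta_*\|_\infty/\eta)_+\},\qquad d\nu=\chi^2dG\Big/\int\chi^2dG.$$
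By Lemma 4, $\int\chi^2dG\ge1-n^{-5}$, so $\nu\le2G$. Talagrand's (1996) inequality states that $\widetilde W_2^2(\nu,G)\le2\|\operatorname{cov}G\|\,\mathrm{KL}(\nu\,\|\,G)$. Hence $\widetilde W_2^2(\nu,G)\le Cn^{-6}$.

*Step 2: the residual.* Put
$$\mathcal R(y)=-n^{-1}\nabla\log\nu(y)-\nabla V(y),\qquad\omega^2=\int\|\mathcal R\|^2d\nu+D^2/n^2.$$
At $y=\theta_*+f$, Taylor expansion of $\nabla V$ gives
$$\|\mathcal R(y)\|\le\tau+\|Uf\|+\sigma\Big(\frac1m\sum_iM_i|f_i|^4\Big)^{1/2}+\frac{2\|\nabla\chi(y)\|}{n\chi(y)}.$$
By (B4), $\|\nabla\chi\|\le D^{1/2}/\eta$ almost everywhere. The square of the last term thus has $\nu$-integral at most $CD/n^2$. For the other terms use $\nu\le2G$, Lemma 2 and the Cauchy–Schwarz inequality. This yields
$$E(1_A\omega^2)\le C\rho^2.$$

*Step 3: proof of (12).* Let $E'$ denote expectation under the optimal coupling of $\nu$ and $\Pi$, given the data. Put $w^2=E'\|u\|^2$. Lemma 5 with $t=1$ and $a=0$, together with (B5), gives
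$$E'\mathcal B(\theta,y)\le E'\langle\mathcal R(y),u\rangle+KDw/n\le C\omega w.$$
By (10), $w^2/(4K)\le C\omega w+n^{-2}$. Since $\omega\ge1/n$, it follows that $w\le C\omega$. With Steps 1 and 2 this proves the first bound in (12).

The set $\Theta$ is bounded in $L^2(Q)$, and $E\|f\|_Q^4\le C$. So $A^c$ contributes at most $CP(A^c)^{1/2}\le Cn^{-2}$ to $E\,W_2^2(\Pi,G)$. This proves the second bound.

*Step 4: proof of (13).* Take $a=\pm\eta\phi$, for which $\mathcal S+a\subset\Theta$ because $4\eta\le1/K$. Divide the inequality of Lemma 5 by $nt$, use (B5), and let $t\downarrow0$. We obtain
$$-E'\langle\nabla V(\theta),a\rangle\le E'\langle\nabla V(y)-\nabla V(\theta)+\mathcal R(y),u\rangle+KD(\|a\|+w)/n.$$
Since $\nabla^2V\succeq-\sigma^2I$ on $\Theta$, the right side is at most
$$\sigma^2w^2+C\omega w+KD\|a\|/n\le C(\omega^2+\|\phi\|D/n).$$
Use both signs of $a$ and take expectations. $\Box$

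**Lemma 7.** *Let $\overline\Pi$ be a barycenter of measures $\Pi_1,\dots,\Pi_k$ with finite second moments on a separable Hilbert space. Its mean is the average of their means. For any $\nu$ with a finite second moment and any vectors $a_j$ with average $\bar a$,*
$$W_2^2(\overline\Pi,\nu+\bar a)\le\frac4k\sum_jW_2^2(\Pi_j,\nu+a_j),$$
*where $\nu+a$ is the translate of $\nu$ by $a$.*

**Proof.** The quantity $W_2^2$ equals the squared distance between the means plus $W_2^2$ between the centered measures. This proves the first claim. It also shows that $\overline\Pi$ is a barycenter of the measures $\Pi_j'=\Pi_j+\bar a-a_j$. By the triangle inequality and minimality,
$$W_2^2(\overline\Pi,\nu+\bar a)\le\frac2k\sum_j\{W_2^2(\overline\Pi,\Pi_j')+W_2^2(\Pi_j',\nu+\bar a)\}\le\frac4k\sum_jW_2^2(\Pi_j',\nu+\bar a).$$
Translating back gives the result. $\Box$
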